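# Sharp Limits on Exact Clustering of Correlated Covariates via Arbitrary Design-Independent Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—*Group Ordered Weighted* ℓ₁ (GrOWL) regularization was introduced for whole-brain similarity analysis because it treats strongly correlated voxels alike. With $p$ normalized voxels and a sparse solution, its guarantee reaches only columns at distance $O(1/p)$. We ask whether another design-independent penalty, possibly nonconvex or discontinuous, can do better. Consider least squares with $r$ tasks and $n\ge r+2$ observations. Suppose that the penalty is smallest at zero and that, on every design with unit columns, its global minimizers give identical coefficient rows to columns at angle less than $\theta$. We prove that a minimizer with $s$ nonzero rows, $1\le s\le p/2$, can exist only if $\theta\le\pi/(p-2s+1)$. We construct norms that reach every smaller angle. If identical rows are guaranteed within distance $(2+\gamma)/p$, $\gamma>0$, for all designs with columns in the unit ball, then for any loss all $p$ rows coincide on every unit-column design sufficiently far from rank $r+1$. The constant 2 is optimal. For GrOWL's weaker guarantee of equal row norms, we obtain the order $1/p$ for least squares with bounded support size and a well-conditioned target, provided that the penalty ties duplicate columns and returns zero on weakly predictive designs.**

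## I. Introduction

Sparse regression is often used to identify which measurements carry a signal. Strong correlations make this difficult, because a sparse fit may keep one covariate and discard a near copy of it. Oswal, Cox, Lambon Ralph, Rogers and Nowak [1] meet this problem in *Network Representational Similarity Analysis* (Network RSA). They factor a similarity matrix as $S\approx YY^T$ and regress $Y\in\mathbb R^{n\times r}$ on voxel activations $X\in\mathbb R^{n\times p}$. A brain network is then read from $\widehat W=\widehat B\widehat B^T$, where $\widehat B$ is the coefficient matrix. Their GrOWL penalty gives identical rows to identical voxels, and rows of equal norm to sufficiently close voxels. The guarantee holds for every design, although the penalty does not use the design.

GrOWL belongs to a line of work that includes the elastic net [2], OSCAR [3], OWL [4] and the clustered lasso [5]. The guarantees for OSCAR, OWL and GrOWL are governed by the smallest gap in a sequence of $p$ weights, so the distance they cover is of order $1/p$. For a whole brain this means correlations extremely close to one. It is natural to suspect the sorted weights, or convexity, and nonconvex grouping penalties have indeed been developed [6]. General lower bounds for penalized regression, such as [7]–[9], concern risk and assume a separable or convex penalty. We know of no earlier limit on the clustering distance that applies to all design-independent penalties.

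In this paper we determine that limit. The definitions are in Section II, and the results are as follows.

1. *Sparse solutions.* Take least squares with unit columns and $n\ge r+2$, and a penalty that is smallest at zero. The supremum of the angles at which identical rows can be guaranteed, while some minimizer has $s$ nonzero rows with $1\le s\le p/2$, is exactly
$$\frac{\pi}{p-2s+1}$$
(Theorems III.1 and IV.1). For one task and $s=o(p)$, the OWL guarantee can thus be improved by a factor of $\pi+o(1)$ and no more.

2. *Arbitrary solutions.* Giving up sparsity does not help if the guarantee covers all columns of norm at most one. Beyond distance $(2+o(1))/p$, and for any loss, all coefficient rows coincide on unit-column designs whose leading $r+1$ singular directions carry a vanishing share of the energy (Theorem III.2). The design need not contain any correlated pair.

3. *Equal norms.* Take least squares with unit columns, $n\ge r+2$ and a well-conditioned target. A penalty that ties duplicates and returns zero on weakly predictive designs can equalize row norms only within angle $O(s/p)$, if it ever selects $s=o(p)$ rows (Theorem III.3). For bounded $s$ and $r$, GrOWL has the best possible order.

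An arbitrary penalty need not have subgradients or satisfy a transfer inequality. Our proofs therefore vary the design and keep the coefficients fixed. Columns that share a coefficient row can be rearranged at no cost, provided that their sum is preserved. A large group can then be stretched into a chain that touches one more column, and the guarantee forces that column into the group.

## II. Clustering Guarantees via Design-Independent Penalties

Let $p\ge2$. Write $x_j\in\mathbb R^n$ for the columns of $X$ and $\beta_j\in\mathbb R^r$ for the rows of $B$. Vector norms are Euclidean unless indicated, and $\|B\|_{1,2}=\sum_j\|\beta_j\|$. We study
$$F(X,B)=\ell(XB)+\Omega(B),\qquad V(X)=\min_{B\in\mathbb R^{p\times r}}F(X,B).\tag{1}$$

The loss $\ell$ is real-valued. The *penalty* is any function $\Omega:\mathbb R^{p\times r}\to\mathbb R\cup\{\infty\}$ that is not identically infinite. Both may depend on $Y$, but neither may depend on $X$. We assume that the minimum is attained for each design in the class under discussion. "Minimizer" always means global minimizer. The *squared loss* is $\frac12\|Y-XB\|_F^2$, with $Y$ scaled so that $\|Y\|_{\rm op}=1$.

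We use two classes of designs. A *unit design* has $\|x_j\|=1$ for all $j$, and we measure the distance between its columns by their angle. A *bounded design* has $\|x_j\|\le1$ for all $j$, and we use Euclidean distance.

**Definition II.1.** *A penalty ties rows within $\rho$ on a class of designs if, for every design in the class and every minimizer, $\beta_j=\beta_k$ whenever $x_j$ and $x_k$ are at distance less than $\rho$.*

As a baseline, consider squared loss, unit designs and the GrOWL penalty $\sum_iw_i\|\beta_{[i]}\|$. Here the rows are sorted by decreasing norm, $w_1>\dots>w_p\ge0$, and $\Delta=\min_i(w_i-w_{i+1})$. Transferring a small part of a longer row to a shorter one lowers the penalty at rate at least $\Delta$ [1, Lemma III.1 and Appendix A]. At a minimizer the residual has Frobenius norm at most $\sqrt r$, so the transfer raises the loss at rate at most $\sqrt r\,\|x_j-x_k\|$. Row norms therefore agree within angle $\Delta/\sqrt r$. When $r=1$, a transfer from the larger coefficient to the smaller shows that the coefficients themselves agree within angle $\Delta$ (compare [4]).

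A matrix with $s\ge1$ nonzero rows has GrOWL penalty at least $(p-s)\Delta\|B\|_{1,2}$, and it lowers the loss by at most $\|B\|_{1,2}$. It can be a minimizer only if
$$\Delta\le\frac1{p-s}.\tag{2}$$
Conversely, every $\Delta<1/(p-1)$ is compatible with $w_1<1$. Such weights select $s$ rows when $s$ columns equal a leading left singular vector of $Y$ and the others are orthogonal to the columns of $Y$. For $r=1$ and $s=o(p)$, the best angle certified in this way is $(1+o(1))/p$.

## III. Limits on Clustering

This section contains the three impossibility results. We prove their main lemma here and sketch the remaining arguments. Complete proofs are in the appendices.

### A. Absorption

Fix a class of designs and a distance $\rho$. A set $G$ of indices is *linked* in $X$ if the graph on $G$ that joins columns at distance less than $\rho$ is connected. A *rearrangement of $G$* in $X$ is a design in the class that has the same columns outside $G$ and the same column sum over $G$.

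**Lemma III.1** (Absorption)**.** *Suppose that $\Omega$ ties rows within $\rho$. Let $X_1,\dots,X_T$ be designs, and let $G_t$ be linked in $X_t$, with $G_T=\{1,\dots,p\}$. Suppose that $X_{t+1}$ is a rearrangement of $G_t$ in $X_t$ for each $t<T$. Then every minimizer at $X_1$ has all its rows equal.*

*Proof.* A minimizer $B$ at $X_t$ has equal rows on $G_t$, so $X_{t+1}B=X_tB$. Hence $V(X_{t+1})\le V(X_t)$.

A minimizer at $X_T$ has the form $\mathbf 1b^T$. Since $X_T\mathbf 1=X_1\mathbf 1$, it has the same objective value at $X_1$, which gives $V(X_1)\le V(X_T)$.

All the values $V(X_t)$ are therefore equal, and every minimizer at $X_t$ is also a minimizer at $X_{t+1}$. Thus every minimizer at $X_1$ is a minimizer at $X_T$, where all indices are linked. □

### B. Sparse solutions

Our first theorem says that a guarantee at any fixed angle forces a nonzero solution to use about half of the covariates or more.

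**Theorem III.1** (Sparse solutions)**.** *Consider squared loss with $n\ge r+2$. Suppose that $\Omega(0)\le\Omega(B)$ for all $B$, and that $\Omega$ ties rows within angle $\theta>0$ on unit designs. If a minimizer at some unit design has exactly $s\ge1$ nonzero rows, then*
$$s\ge\frac12\Big(p+1-\frac\pi\theta\Big).$$
*In particular, $\theta\le\pi/(p-2s+1)$ when $s\le p/2$.*

*Proof sketch.* The selected columns can be moved into an $(r+1)$-dimensional subspace containing the columns of $Y$ without increasing the loss. We place $s$ unused columns at their antipodes. The other $p-2s$ columns form a half circle, which we rotate to absorb one antipodal pair at a time. The total column sum is orthogonal to $Y$, so the resulting single cluster cannot improve on zero.

### C. Arbitrary solutions

A dense solution has no unused columns. We show that they can be created whenever the design is far from low rank. Let $P_U$ denote orthogonal projection onto $U$, and define the *spread*
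$$\tau(X)=\min_{\dim U\le r+1}\ \sum_{j=1}^p\big(1-\|P_Ux_j\|\big).$$
The next theorem makes no assumption about the loss, the value $\Omega(0)$ or the support of the solution.

**Theorem III.2** (Collapse to one cluster)**.** *Let $\ell$ be arbitrary, and suppose that $\Omega$ ties rows within $\delta>0$ on bounded designs. Let $X$ be a bounded design such that, for some $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)^2\,\tau(X)-\frac{(r+1)\log(1/\varepsilon)}{2\varepsilon}>\frac2\delta.\tag{3}$$
*Then every minimizer at $X$ has all its rows equal. In particular, this holds if*
$$\tau(X)\ge\frac8\delta+3(r+1).\tag{4}$$

*Proof sketch.* Fix a minimizer $B$. Projecting the columns onto the column space of $[XB,\ X\mathbf 1]$ preserves both products and shortens the columns by at least $\tau(X)$ in total. A volume inequality of Reis and Rothvoss [10] lets us exchange this saving for more than $2/\delta$ columns that are exactly zero. Those columns then absorb all the others.

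To interpret (3), let $X$ have unit columns, and let $fp$ be the sum of its $r+1$ largest squared singular values. Cauchy–Schwarz gives
$$\tau(X)\ge(1-\sqrt f)\,p.\tag{5}$$
If $f<1$, we also have $r+1\le fp$. Fix $\gamma>0$, choose $\varepsilon$ small, and then let $f$ be small. It follows that $\delta\ge(2+\gamma)/p$ forces a single cluster whenever $f\le f_0(\gamma)$, where $f_0(\gamma)>0$ depends only on $\gamma$.

### D. Equal row norms

For $r\ge2$, the guarantee in [1] gives close columns equal row norms, which is weaker than identical rows. This weaker property is also limited, as long as the penalty returns zero when no covariate is appreciably correlated with the target.

**Theorem III.3** (Equal norms)**.** *Consider squared loss with $n\ge r+2$. Let $Y$ have rank $r$ and condition number $\kappa$, and let $\theta>0$ and $0<\eta\le1$. Suppose that on every unit design:*

*(a) all minimizers give identical rows to identical columns;*

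*(b) all minimizers give rows of equal norm to columns at angle less than $\theta$;*

*(c) zero is a minimizer if $\max_j\|Y^Tx_j\|\le\eta$.*

*If a minimizer at some unit design has exactly $s\ge1$ nonzero rows, then*
$$s\Big(1+\frac\pi\theta\Big)>\frac{\eta p}{4\kappa}.$$
*In particular, $\theta<8\pi\kappa s/(\eta p)$ when $s\le\eta p/(8\kappa)$.*

*Proof sketch.* We link the selected columns to many copies of an irrelevant column. The new minimizer must give those copies a common nonzero row. Tilting the copies slightly towards the target then produces a weakly predictive design on which zero is not optimal.

GrOWL with weights decreasing linearly from $1/2$ to $1/4$ satisfies (a) by [1, Theorem III.1]. It satisfies (b) with $\theta=1/(4\sqrt r\,(p-1))$ and (c) with $\eta=1/4$, and it has sparse minimizers by Section II. Its order $1/p$ is therefore optimal under these hypotheses when $s$, $r$, $\kappa$ and $1/\eta$ are bounded.

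## IV. Sharpness: Extremal Penalties

We now show that Theorems III.1 and III.2 have the right constants. Let $v$ be a leading unit right singular vector of $Y$. Take weights $w_1\ge\dots\ge w_p$ with $w_{p+1-i}=-w_i$, and $\lambda>0$. Define
$$\omega(b)=\sum_{i=1}^pw_ib_{(i)}+\lambda\|b\|_1,\qquad \Omega(B)=\omega(Bv)+2\|B(I-vv^T)\|_{1,2},\tag{6}$$
where $b_{(1)}\ge\dots\ge b_{(p)}$ are the signed entries of $b\in\mathbb R^p$. The sorted sum is the maximum of $\langle g,b\rangle$ over permutations $g$ of $w$. It is a seminorm of a type studied by Bach [11], and $\Omega$ is a norm.

### A. Cosine weights

Spacing the weights evenly in angle matches the half circle used in Theorem III.1.

**Theorem IV.1** (Optimal angle)**.** *Consider squared loss with $n\ge2$. Let $1\le s\le p/2$ and $0<\theta<\pi/(p-2s+1)$. There is a norm of the form (6) that ties rows within angle $\theta$ on unit designs and has, at some unit design, a minimizer with exactly $s$ nonzero rows.*

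*Proof sketch.* We use cosines of equally spaced angles as the middle weights, and put $s-1$ weights just outside each end of $[-1,1]$. By the optimality conditions, columns with different coefficients have residual correlations separated by two consecutive cosines, up to a small shift. This forces an angle of at least $\theta$ between them.

Thus, in the setting of Theorem III.1, arbitrary penalties and norms have the same optimal angle.

### B. The two terms in the collapse condition

The constant 2 in (3) cannot be lowered, and the term linear in $r$ in (4) cannot be replaced by $o(r)$.

**Theorem IV.2** (Designs that do not collapse)**.** *Consider squared loss.*

*(i) If $n\ge p\ge r+1$ and $0<\delta<2/p$, some norm ties rows within $\delta$ on bounded designs and has a minimizer with unequal rows at a design with orthonormal columns. For that design, $f=(r+1)/p$.*

*(ii) Let $r,m\ge2$, $p=mr$ and $n\ge2r$. For a suitable $Y$, some penalty ties rows within $1/5$ on bounded designs and has a minimizer with unequal rows at a unit design with $\tau(X)\ge0.09\,(r-1)$.*

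*Proof sketch.* Part (i) uses linear weights in (6), for which $\omega$ is the clustered lasso penalty [5]. In part (ii) the penalty is finite at only two matrices. The nonzero one is chosen only when the fit itself certifies that the columns form $r$ separated blocks.

## V. Network RSA: Consequences

The fMRI experiment in [1] has $n=37$, $r=3$ and at least $10^4$ voxels per participant. Take $p=10^4$ and a penalty as in Theorem III.1.

If identical rows are guaranteed whenever two unit columns have inner product above $0.99$, then every nonzero solution contains at least 4,990 voxels. If some nonzero solution has at most 1,000 voxels, then identical rows cannot be guaranteed even for all inner products above $1-10^{-7}$.

Next, suppose that rows are tied within distance $0.01$ on bounded designs. For unit columns this corresponds to inner products above $0.99995$. Consider any unit design whose four leading singular directions carry at most 81% of the energy. By (5) its spread is at least 1,000, so (4) holds and
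$$\widehat W=\|b\|^2\,\mathbf 1\mathbf 1^T$$
for some $b\in\mathbb R^3$. The estimated network is either empty or complete with equal edge weights. Cross-validation among penalties with this guarantee cannot change the conclusion, since it applies to each candidate.

These results concern guarantees based on pairwise distance alone. A penalty may still cluster more distant columns on a particular dataset.

Independence from the design is essential. In the spirit of the two-stage methods of [12], one can constrain rows to agree on the connected components of the correlation graph and then apply the group lasso. This ties rows within any chosen angle, and it is the ordinary group lasso on designs with no close pair.

## VI. Conclusion

We have found how far guarantees of exact clustering can be extended by changing a design-independent penalty. Under the hypotheses of Theorem III.1, the optimal angle for an $s$-sparse solution is $\pi/(p-2s+1)$, and norms approach it. When the guarantee covers all bounded designs, distances beyond $(2+o(1))/p$ force a single cluster on unit designs far from rank $r+1$.

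Two questions remain. We have not determined the best dependence on $s$ in Theorem III.3. Also, the proof of Theorem III.2 uses columns inside the unit ball, and we do not know whether an analogous collapse of dense solutions follows from a guarantee on unit designs alone.

## Appendix A: Limits on Unit Designs

The following lemma adapts the rank-deficiency argument from low-rank semidefinite optimization [13], [14].

**Lemma A.1.** *Let $E\subseteq\mathbb R^n$ be an $(r+1)$-dimensional subspace containing the columns of $Y$, and let $C\in\mathbb R^{s\times r}$. Among matrices $U\in\mathbb R^{n\times s}$ with unit columns, the minimum of $h(U)=\frac12\|Y-UC\|_F^2$ is attained by a matrix with columns in $E$.*

*Proof.* The minima with and without the restriction to $E$ are taken over compact sets and are continuous in $C$. We may therefore assume that any $\min(s,r)$ of the rows $c_i$ of $C$ are linearly independent.

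Let $U$ minimize $h$ subject to having unit columns $u_i\in E$, and put $R=Y-UC$. If $R=0$, we are done. Otherwise let $k=\operatorname{rank}R\ge1$. The columns of $R$ lie in $E$, so stationarity gives $Rc_i=\mu_iu_i$ for real numbers $\mu_i$.

At most $r-k$ of the $c_i$ lie in $\ker R$. For every other index, $u_i$ lies in the range of $R$. Hence the $u_i$ span at most $r$ dimensions, and some unit vector $z\in E$ is orthogonal to all of them.

Let $U'$ have arbitrary unit columns in $\mathbb R^n$, and let $N=U'-U$ have columns $n_i$. Since $\langle u_i,n_i\rangle=-\frac12\|n_i\|^2$,
$$h(U')-h(U)=-\sum_i\mu_i\langle u_i,n_i\rangle+\tfrac12\|NC\|_F^2=\tfrac12\operatorname{tr}(NQN^T),\tag{7}$$
where $Q=\operatorname{diag}(\mu)+CC^T$.

For $a\in\mathbb R^s$, take $u_i'=\cos(ta_i)u_i+\sin(ta_i)z\in E$. Then $N=tza^T+O(t^2)$, and optimality within $E$ gives $a^TQa\ge0$. Thus $Q$ is positive semidefinite, and (7) is nonnegative for every $U'$. □

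### Proof of Theorem III.1

The claim is immediate if $s>p/2$. Suppose that $s\le p/2$, put $k=p-2s+1$, and assume for a contradiction that $\theta>\pi/k$. Let $B$ be the given minimizer at $X$, and label its nonzero rows $1,\dots,s$. The value
$$F_0=\tfrac12\|Y\|_F^2+\Omega(0)$$
is the objective of the zero matrix at every design.

Choose $E$ as in Lemma A.1. Since $n\ge r+2$, there is a unit vector $z\perp E$. By the lemma, there are unit vectors $u_1,\dots,u_s\in E$ such that
$$\Big\|Y-\sum_{i=1}^su_i\beta_i^T\Big\|_F\le\|Y-XB\|_F.\tag{8}$$

For $t=1,\dots,s$, define a unit design $X_t$ as follows.

- For $i\le t$, columns $i$ and $s+i$ are $u_t$ and $-u_t$.
- For $t<i\le s$, columns $i$ and $s+i$ are $u_i$ and $-u_i$.
- For $1\le j\le k-1$, column $2s+j$ is $\cos(j\pi/k)\,u_t+\sin(j\pi/k)\,z$.

Let $G_t$ consist of the indices in the first and third items. Their columns run along a half circle from $u_t$ to $-u_t$ in steps of $\pi/k<\theta$, so $G_t$ is linked in $X_t$. The cosines cancel, so the sum over $G_t$ is $cz$, where $c=\sum_{j=1}^{k-1}\sin(j\pi/k)$.

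For $t<s$, the design $X_{t+1}$ agrees with $X_t$ outside $G_t$, and its sum over $G_t$ is also $cz$. Finally, $G_s=\{1,\dots,p\}$. By Lemma III.1, every minimizer at $X_1$ has the form $\mathbf 1b^T$.

Since $X_1\mathbf 1=cz$ and $Y^Tz=0$,
$$F(X_1,\mathbf 1b^T)=\tfrac12\|Y\|_F^2+\tfrac12c^2\|b\|^2+\Omega(\mathbf 1b^T)\ge F_0.$$
Together with (8), this gives
$$F_0\le V(X_1)\le F(X_1,B)\le F(X,B)\le F_0.$$
So $B$ is a minimizer at $X_1$, and all its rows are equal. This contradicts $0<s<p$. □

### Proof of Theorem III.3

Let $B$ be the given minimizer at $X$, and define $F_0$ as above. Suppose that the conclusion fails. Put
$$L=s\big(1+\lfloor\pi/\theta\rfloor\big),\qquad m=p-L.$$
Then $L\le\eta p/(4\kappa)$, and hence
$$m\ge 3\kappa L/\eta\ge(\kappa+2)L.\tag{9}$$

Choose a unit vector $z$ with $Y^Tz=0$. Form a unit design $X'$ by keeping the $s$ selected columns and replacing the others. For each selected column, place $\lfloor\pi/\theta\rfloor$ unused columns so that they divide a shortest arc from it to $z$ into equal parts. Set the remaining $m$ columns equal to $z$. Every step has angle less than $\theta$, so all indices are linked in $X'$.

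We have $F(X',B)=F(X,B)\le F_0$. By (b), $B$ is not a minimizer at $X'$, since it has both zero and nonzero rows. A minimizer $B'$ at $X'$ therefore satisfies $F(X',B')<F_0$, and in particular $B'\ne0$. By (b), all its rows have the same norm $\nu>0$. By (a), the $m$ remaining columns share a row $b$. Consequently
$$\langle Y,X'B'\rangle\le L\nu,\qquad \|X'B'\|_F\ge(m-L)\nu.\tag{10}$$

We now build a second unit design $X''$. Put $u=Yb/\|Yb\|$ and $\alpha=\kappa L/m\le\eta$. Since $n\ge r+2$ and $m\ge3$, there are unit vectors $z_1,\dots,z_m$ orthogonal to the columns of $Y$ and with sum zero, namely the vertices of a regular polygon. Replace the $m$ remaining columns by $\alpha u+\sqrt{1-\alpha^2}\,z_j$, and replace the other $L$ columns by $z$.

Every column $x$ of $X''$ satisfies $\|Y^Tx\|\le\eta$. The $m$ new columns sum to $\kappa Lu$, so
$$\langle Y,X''B'\rangle=\kappa L\|Yb\|\ge L\nu,\qquad \|X''B'\|_F\le(\kappa+1)L\nu\le(m-L)\nu,$$
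where the last inequality uses (9). Expanding the squared loss and comparing with (10) gives $F(X'',B')\le F(X',B')<F_0$. This contradicts (c). □

## Appendix B: Collapse on Bounded Designs

For $a_1,\dots,a_p\in\mathbb R^d$ and $t\in[0,\infty)^p$, let $Z_t=\sum_jt_j[-a_j,a_j]$ be the Minkowski sum of the scaled segments. Write $K\ominus Z=\{x:x+Z\subseteq K\}$.

We use the following result of Reis and Rothvoss [10, Theorem 17]. If $K\subseteq\mathbb R^d$ is an origin-symmetric convex body and $\xi\in\{0,1\}^p$ has independent coordinates, then
$$\mathbb P(Z_\xi\subseteq K)\ge\frac{\operatorname{vol}(K\ominus Z_{\mathbb E\xi})}{\operatorname{vol}(K)}.\tag{11}$$

**Lemma B.1** (Creating zero columns)**.** *Let $X$ be a bounded design, $B\in\mathbb R^{p\times r}$ and $0<\varepsilon<1$. There is a bounded design $X'$ with $X'B=XB$ and $X'\mathbf 1=X\mathbf 1$ whose number of zero columns is at least the left side of (3).*

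*Proof.* Put $d=r+1$, $a_j=(\beta_j,1)\in\mathbb R^d$ and
$$M=\sum_jx_ja_j^T=[XB,\ X\mathbf 1].$$
Let $U$ be the column space of $M$. Set $y_j=P_Ux_j$ and $\gamma_j=1-\|y_j\|\in[0,1]$. Then $M=\sum_jy_ja_j^T$ and $\sum_j\gamma_j\ge\tau(X)$. If all $\gamma_j$ vanish, the choice $X'=X$ suffices, so assume that they do not.

Let $\xi_j$ be independent Bernoulli variables with means $(1-\varepsilon)\gamma_j$. Apply (11) with $K=Z_\gamma$ in the span of $\{a_j:\gamma_j>0\}$, which has dimension at most $d$. Since $K\ominus(1-\varepsilon)K\supseteq\varepsilon K$, the event $Z_\xi\subseteq Z_\gamma$ has probability at least $\varepsilon^d$.

Among the outcomes in this event, choose one whose support $J$ has the largest size $q$. Using $1-e^{-2\varepsilon}\ge2\varepsilon(1-\varepsilon)$, we obtain
$$\varepsilon^de^{-2\varepsilon q}\le\mathbb E\,e^{-2\varepsilon\sum_j\xi_j}\le\exp\Big(-(1-e^{-2\varepsilon})(1-\varepsilon)\sum_j\gamma_j\Big)\le e^{-2\varepsilon(1-\varepsilon)^2\tau(X)}.$$
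Taking logarithms shows that $q$ is at least the left side of (3).

It remains to represent $M$ without the columns in $J$. In terms of support functions, the inclusion $Z_\xi\subseteq Z_\gamma$ says that
$$\sum_{j\in J}|\langle a_j,u\rangle|\le\sum_j\gamma_j|\langle a_j,u\rangle|\qquad\text{for all }u\in\mathbb R^d.$$
For $\Lambda\in\mathbb R^{n\times d}$, substitute $u=\Lambda^Tg$ and average over a standard Gaussian vector $g\in\mathbb R^n$. This gives $\sum_{j\in J}\|\Lambda a_j\|\le\sum_j\gamma_j\|\Lambda a_j\|$. Therefore
$$\langle\Lambda,M\rangle=\sum_j\langle y_j,\Lambda a_j\rangle\le\sum_j(1-\gamma_j)\|\Lambda a_j\|\le\sum_{j\notin J}\|\Lambda a_j\|.$$
The right side is the support function of the compact convex set
$$\Big\{\sum_{j\notin J}x_j'a_j^T:\ \|x_j'\|\le1\Big\}.$$
Hence $M$ belongs to this set. Setting $x_j'=0$ for $j\in J$ completes the design. □

### Proof of Theorem III.2

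Let $B$ be a minimizer at $X$. Lemma B.1 and (3) give a bounded design $X_1$ with $X_1B=XB$ and $X_1\mathbf 1=X\mathbf 1$, and a set $G_1$ of $q>2/\delta$ zero columns.

We construct a sequence as in Lemma III.1. Writing $g_t$ for the sum of the columns of $X_t$ over $G_t$, we maintain
$$\|g_t\|\le|G_t|-q.\tag{12}$$
The set $G_1$ is linked and satisfies (12).

Suppose that $m=|G_t|<p$. Choose $j\notin G_t$, and let $x$ be column $j$ of $X_t$. Put
$$h=\frac{q-1}2,\qquad e=\frac{g_t-hx}{m-h}.$$
By (12), $m\ge q$ and $\|e\|\le(m-q+h)/(m-h)\le1$. Define $X_{t+1}$ by replacing the columns in $G_t$ with
$$x+\min(i/q,1)\,(e-x),\qquad i=1,\dots,m.$$
These points lie in the unit ball, and their sum is $(m-h)e+hx=g_t$. Thus $X_{t+1}$ is a rearrangement of $G_t$.

Starting from $x$, consecutive points are at distance at most $2/q<\delta$. So $G_{t+1}=G_t\cup\{j\}$ is linked in $X_{t+1}$. It satisfies (12) because $\|x\|\le1$. The construction ends when all indices have been absorbed.

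By Lemma III.1, every minimizer at $X_1$ has all its rows equal. Such a matrix has the same objective value at $X$ as at $X_1$. Hence
$$V(X)\le V(X_1)\le F(X_1,B)=F(X,B)=V(X).$$
So $B$ is a minimizer at $X_1$, and all its rows are equal.

Finally, for $\varepsilon=1/2$ condition (3) reads $\tau(X)>8/\delta+4(r+1)\log2$. This follows from (4), since $4\log2<3$. □

## Appendix C: Properties of the Extremal Penalties

We first record the optimality conditions for (6) on a bounded design. Put $y=Yv$, which is a unit vector, and write $b=Bv$, $C=B(I-vv^T)$ and $Y'=Y(I-vv^T)$. The objective splits as
$$\Big[\tfrac12\|y-Xb\|^2+\omega(b)\Big]+\Big[\tfrac12\|Y'-XC\|_F^2+2\|C\|_{1,2}\Big].$$
Since $\langle Y',XC\rangle\le\|C\|_{1,2}$, the second bracket is uniquely minimized at $C=0$. The minimizers are therefore the matrices $bv^T$ for which
$$z:=X^T(y-Xb)=g+\lambda\sigma.\tag{13}$$
Here $\sigma$ is a subgradient of $\|\cdot\|_1$ at $b$, and $g$ is a convex combination of the permutations of $w$ that maximize the inner product with $b$. Comparison with $b=0$ gives $\|y-Xb\|\le1$.

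Suppose that $b_j>b_l$, and let $i$ be the number of entries of $b$ that are at least $b_j$. Every maximizing permutation assigns the $i$ largest weights to those entries. Hence $g_j\ge w_i$ and $g_l\le w_{i+1}$. Also $\sigma_j\ge\sigma_l$. With $t=\lambda\sigma_l\in[-\lambda,\lambda]$, we obtain
$$z_j\ge w_i+t,\qquad z_l\le w_{i+1}+t.\tag{14}$$

### Proof of Theorem IV.1

Put $k=p-2s+1$, and choose $\varepsilon\in(0,\pi/2)$ such that $\varphi=(\pi-2\varepsilon)/k>\theta$. Define
$$w_i=\begin{cases}1+2\lambda,&i<s,\\ \cos\big(\varepsilon+(i-s)\varphi\big),&s\le i\le p-s+1,\\ -1-2\lambda,&i>p-s+1.\end{cases}$$
These weights are nonincreasing and satisfy $w_{p+1-i}=-w_i$. Let $a>0$ be the mean of $w_1,\dots,w_s$.

By continuity, we can choose $\lambda>0$ so small that $a+\lambda<1$, $\cos\varepsilon+\lambda<1$ and
$$\arccos(w_{i+1}+t)-\arccos(w_i+t)\ge\theta\qquad(s\le i\le p-s,\ |t|\le\lambda).\tag{15}$$

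Consider a minimizer at a unit design with $b_j>b_l$. All entries of $z$ lie in $[-1,1]$, so the index in (14) satisfies $s\le i\le p-s$. Extend the residual $y-Xb$ to a unit vector in $\mathbb R^{n+1}$ by adding one coordinate. Its angles with $(x_j,0)$ and $(x_l,0)$ are $\arccos z_j$ and $\arccos z_l$. The triangle inequality on the sphere, with (14) and (15), gives
$$\angle(x_j,x_l)\ge\arccos z_l-\arccos z_j\ge\theta.$$
Thus $\Omega$ ties rows within angle $\theta$.

To obtain a sparse minimizer, set $x_1=\dots=x_s=y$. Choose the other unit columns so that
$$\langle x_j,y\rangle=-\frac{sa}{(p-s)(a+\lambda)}\in(-1,0).$$
Let $b_j=(1-a-\lambda)/s>0$ for $j\le s$, and $b_j=0$ otherwise. The residual is $(a+\lambda)y$. Hence $z_j=a+\lambda$ for $j\le s$, and $z_j=-sa/(p-s)$ otherwise.

Average the permutations of $w$ that permute the first $s$ and the last $p-s$ positions separately. Since the weights sum to zero, the result $g$ has entries $a$ and $-sa/(p-s)$ on these two blocks. With $\sigma$ equal to the indicator of the first block, (13) holds. □

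### Proof of Theorem IV.2

*(i)* In (6), take $w_i=\frac\delta2(p+1-2i)$. If $b_j>b_l$ at a minimizer, then (14) gives
$$\delta\le z_j-z_l\le\|x_j-x_l\|.$$
So $\Omega$ ties rows within $\delta$.

Since $\delta<2/p$, we can choose $\lambda>0$ with $w_1+2\lambda<1-1/p$. Let $X$ have orthonormal columns with $x_1=y$. If a constant vector $b$ were optimal, the definition of $z$ would give
$$z_1-\frac1p\sum_jz_j=1-\frac1p.$$
But (13) bounds the left side by $w_1+2\lambda$, because the entries of $g$ sum to zero and are at most $w_1$. Hence no minimizer has all its rows equal.

*(ii)* We omit the normalization of $Y$, which can be restored by rescaling $Y$, $B$ and $\Omega$. Split the indices into $r$ blocks of size $m$, and let $B_0\in\{0,1\}^{p\times r}$ be the block membership matrix. Choose orthonormal vectors $e_1,\dots,e_r,e_1',\dots,e_r'$. Let column $k$ of $Y$ be $(m-0.1)e_k$. Define
$$\Omega(0)=0,\qquad \Omega(B_0)=\tfrac12\|Y\|_F^2-\tfrac1{200},\qquad \Omega=\infty\ \text{ elsewhere}.$$

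The matrix $B_0$ is a minimizer exactly when $\|Y-XB_0\|_F\le0.1$. In that case, the sum over block $k$ has $e_k$-component at least $m-0.2$. On a bounded design, each column of block $k$ then has $e_k$-component at least $0.8$, and hence $e_l$-component at most $0.6$ for $l\ne k$. Columns in different blocks are thus at distance at least $1/5$. The only other possible minimizer is zero, so $\Omega$ ties rows within $1/5$.

Now let block $k$ consist of $m-2$ copies of $e_k$ and the two unit vectors $0.95\,e_k\pm\alpha e_k'$, where $\alpha^2=0.0975$. Then $XB_0=Y$, so $B_0$ is the unique minimizer, and its rows are not all equal.

The nonzero eigenvalues of $XX^T$ are $m-2\alpha^2$ and $2\alpha^2$, each with multiplicity $r$. For every subspace $U$ of dimension at most $r+1$,
$$\sum_j\big(1-\|P_Ux_j\|\big)\ge\frac12\sum_j\big(1-\|P_Ux_j\|^2\big)\ge(r-1)\alpha^2.$$
Hence $\tau(X)\ge0.09\,(r-1)$. □
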